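# How Deep Must a Learned SBL Algorithm Be? A Sharp Threshold for Gaussian Matrices at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balaji, Chen, Cabric and Rao expressed sparse Bayesian learning (SBL) through two vector statistics, $T_1$ and $T_2$, and trained a network that updates each hyperparameter from three scalars. We bound what any algorithm built on these statistics can achieve. It may have arbitrary memory and computing power, but it reads the statistics with $b$-bit round-off and keeps its hyperparameters below $2^b$. We consider real Gaussian $N\times M$ matrices with $M=N^{\kappa+o(1)}$, $\kappa>1$, a fixed number of snapshots, $k$ nonzero rows with i.i.d. symmetric amplitudes, and $N\sim2\rho k\log(M/N)$. When the signal-to-noise ratio diverges at most polynomially, there is an explicit threshold $\rho_*$. Above it, a three-input rule of constant depth finds all but an arbitrarily small fraction of the support. Below it, doing so with $J$ layers requires
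$$Jb\ge N^{\min\{1,\,(\kappa-1)(1-\rho/\rho_*)\}-o(1)}.$$
The bound is tight whenever the minimum equals one. At finite signal-to-noise ratio as well, and for all but countably many $\rho$, we determine the largest fraction of the support recoverable with $Jb=N^{o(1)}$. Three-input rules of constant depth approach this fraction.

## I. Introduction

In sparse signal recovery with $L$ snapshots, one observes
$$Y=\Phi X+\sigma\Xi\in\mathbb R^{N\times L},\tag{1}$$
where $\Phi$ is $N\times M$, $\Xi$ is standard Gaussian noise, and $X$ has $k$ nonzero rows. The task is to find the set $S$ of these rows.

*Learned SBL algorithms:* SBL [2], [3] assigns a variance $\gamma[i]$ to each row and refines it iteratively. Balaji *et al.* [1] observed that the classical iterations compute the next $\gamma[i]$ from $T_1[i]$, $T_2[i]$ and $\gamma[i]$ alone. They asked for the best such mapping and learned one with 15 layers, whose size does not depend on $\Phi$. Their experiments leave open how much is to be gained from better training, more layers, or layers that couple the coordinates.

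*Known limits:* For Gaussian matrices, $L=1$ and sublinear sparsity, $\ell_1$ minimization needs about $2k\log(M/N)$ measurements [4]. Takeuchi [5] found the corresponding threshold of Bayesian approximate message passing (AMP). Exhaustive search needs far fewer measurements at high signal-to-noise ratio (SNR) [6]. The evidence that this gap is hard to close concerns local search [7] and low-degree tests for a detection problem [8]. At linear sparsity, AMP is optimal among separable first-order methods with a fixed number of iterations [9]. These results do not apply to general SBL networks. One SBL layer inverts an adaptively weighted, possibly ill-conditioned covariance matrix and returns all its leverage scores.

We therefore ask: *How much of the support can any algorithm find from $T_1$ and $T_2$? How many layers does it need to outperform a three-input rule?* Our contributions, for the Gaussian model and finite-precision algorithms of Section II, are as follows.

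1. We show that rows below an explicit power level cannot be found unless the product of depth and precision is polynomial in $N$ (Theorem 1). The bound uses no computational assumption.
2. We give a three-input rule of constant depth that finds almost all rows above that level (Theorem 2).
3. We show that $2N$ layers suffice at high SNR (Theorem 3). This matches the exponent of the lower bound in a nonempty range of $\rho$ for every $\kappa>2$.

### A. Notation and Outline

The columns of $\Phi$ are $\phi_i$, and $X_i\in\mathbb R^L$ is row $i$ of $X$. Index sets as subscripts select columns of $\Phi$ or rows of $X$. We write $\|\cdot\|$ for Euclidean and operator norms, and $P_U$, $P_U^\perp$ for the projections onto a subspace $U$ and its complement. "W.h.p." means with probability tending to one.

We use the following standard facts [11]. A 1-Lipschitz function of a standard Gaussian matrix exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. If the matrix is $N\times j$, its expected norm is at most $\sqrt N+\sqrt j$. For $j\le N$, its singular values are within $\sqrt j+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

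Section II defines the model, Section III states the lower bound, and Section IV gives the upper bounds. Section V combines them.

## II. Sparse Bayesian Learning Networks

With $\Sigma=\Phi\operatorname{diag}(\gamma)\Phi^T+\sigma^2I$, the statistics of [1] are
$$T_1(\gamma)[i]=\tfrac1L\|Y^T\Sigma^{-1}\phi_i\|^2,\qquad T_2(\gamma)[i]=\phi_i^T\Sigma^{-1}\phi_i .\tag{2}$$

**Definition 1.** An *SBL network of depth $J$ and precision $b\ge1$* successively chooses $\gamma_0,\dots,\gamma_{J-1}\in[0,2^b]^M$. After each choice it receives $T_1(\gamma_j)$ and $T_2(\gamma_j)$, with an independent round-off error, uniform on $[-2^{-b},2^{-b}]$, added to each entry. It then outputs a set $\hat S$ of at most $N$ indices. Every choice may be an arbitrary measurable, randomized function of everything received so far. The *miss fraction* is $|S\setminus\hat S|/k$.

At this precision, the definition includes EM-SBL, $p$-SBL, the learned majorizers and DNN-SBL of [1]. It also includes recurrent and attention layers acting on the same statistics.

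### A. Signal Model

Let $\Phi$ have i.i.d. standard Gaussian entries, let $S$ be a uniform $k$-subset of $[M]$, and fix $L$. The nonzero entries of $X$ are i.i.d. from a fixed symmetric law with finite variance and no atom at zero. These objects and $\Xi$ are independent. As $N\to\infty$, we assume $\sigma^2\ge N^{-O(1)}$ and
$$\frac{\log M}{\log N}\to\kappa\in(1,\infty),\quad\frac{N}{2k\log(M/N)}\to\rho\in(0,\infty),\quad\frac{\sigma^2}{k}\to\nu\in[0,\infty).\tag{3}$$
High SNR corresponds to $\nu=0$.

Let $a\in\mathbb R^L$ have the law of a nonzero row, and put
$$S_u=\{i\in S:\|X_i\|^2\le u\},\qquad\psi(u)=\nu+\tfrac1L\mathbb E\big[\|a\|^2\mathbf 1\{\|a\|^2\le u\}\big].\tag{4}$$
By symmetry and the law of large numbers, w.h.p.
$$\sigma^2I+X_{S_u}^TX_{S_u}=k\big(\psi(u)I+o(1)\big).\tag{5}$$
Since $\psi$ is bounded, nondecreasing and right-continuous, we may define
$$u_*(\rho)=\max\{u\ge0:\psi(u)\ge\rho u\}.$$

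## III. A Lower Bound on the Depth

**Theorem 1.** *In the model of Section II, let $u>0$ satisfy $\psi(u)>\rho u$, and let*
$$0\le\beta<\min\Big\{1,\ (\kappa-1)\Big(1-\frac{\rho u}{\psi(u)}\Big)\Big\}.$$
*Every sequence of SBL networks with $Jb\le N^{\beta+o(1)}$ has $|\hat S\cap S_u|/k\to0$ in probability.*

*Proof.* See the Appendix. ∎

*Remarks:*

1. The proof splits the columns into blocks that simulate the network by exchanging messages. It measures how many rows the messages have located. One message changes this count only slightly, and a first-moment bound shows that the count cannot take intermediate values.
2. Several ingredients have earlier sources. Lemma 1 is a Gaussian, two-sided version of the density-restoring partition of Göös, Pitassi and Watson [12], and it uses Gaussian conditioning as in [13]. Lemma 2 uses Maurey's sampling argument [14]. Excluding intermediate overlaps is the idea behind the overlap gap property [7]. The communication bounds for sparse regression in [10] concern a different problem, in which the measurements are split among machines.
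3. Regular networks in exact arithmetic are also covered. Suppose the iterates and the Lipschitz constants of the layers are $N^{O(1)}$. Errors then grow by a factor $N^{O(1)}$ per layer, so $b=O(J\log N)$ reproduces the exact iterates to any inverse-polynomial accuracy. The theorem thus applies with $J^2$ in place of $Jb$, for the indices whose final hyperparameter exceeds the $(N+1)$-st largest by an inverse-polynomial margin.

***Beamforming Interpretation:*** Once the sources of power above $u$ are cancelled, $k\psi(u)$ is the remaining interference and noise power per sensor. A source of power $u$ stands out from all but $N^{1+o(1)}$ empty directions when $\rho u\ge\psi(u)$. Theorem 1 says that when this fails, no processing of subpolynomially many sets of beamformer powers, read to subpolynomially many bits, finds a positive fraction of the remaining sources.

## IV. Networks That Attain the Bound

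### A. A Three-Input Rule of Constant Depth

Start from $\gamma_0=0$ and threshold the beamformer power $T_1/T_2^2$:
$$\gamma_{j+1}[i]=\max\Big\{\gamma_j[i],\ \mathbf 1\Big\{\frac{L\,T_1(\gamma_j)[i]}{T_2(\gamma_j)[i]^2}>u_{j+1}\Big\}\Big\}.\tag{6}$$
This is stagewise matching pursuit [15], written as a three-input rule.

**Theorem 2.** *In the model of Section II, let $u>u_*(\rho)$. There are $J$ and $u_1>\dots>u_J$, independent of $N$ and with $u_J\le u$, such that w.h.p. the support of $\gamma_J$ differs from $S\setminus S_{u_J}$ in $o(k)$ indices. This holds at every precision $b\ge1$.*

*Proof.* Put $u_0=\infty$ and take $u_1>\psi(\infty)/\rho$. For $j\ge1$, choose
$$\psi(u_j)/\rho<u_{j+1}<\tfrac12\big(u_j+\psi(u_j)/\rho\big).$$
Avoid the atoms of $\|a\|^2$ in all these choices. Inductively $u_j>u_*$, so the interval is nonempty. The decreasing limit satisfies $\psi(u_\infty)\ge\rho u_\infty$ and hence equals $u_*$. Stop when $u_j\le u$.

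We show by induction that $\hat S_j=\operatorname{supp}\gamma_j$ differs from $S\setminus S_{u_j}$ in $o(k)$ indices. Both sets are empty for $j=0$.

There are $e^{o(N)}$ sets $F$ of $o(k)$ indices. Hence w.h.p. every matrix $[\Phi_{S\cup F}\ \ \Xi]$ has singular values $(1+o(1))\sqrt N$. Also, any $o(k)$ rows of $X$ have energy $o(k)$, and $\sigma^2=o(N)$. The identity
$$\sigma^2\Sigma^{-1}=I-\Phi_{\hat S_j}\big(\sigma^2I+\Phi_{\hat S_j}^T\Phi_{\hat S_j}\big)^{-1}\Phi_{\hat S_j}^T$$
therefore gives $\sigma^2T_2[i]=(1+o(1))N$ for all $i\notin\hat S_j$, and
$$\sigma^2\Sigma^{-1}Y=R+\Delta,\qquad R=\Phi_{S_{u_j}}X_{S_{u_j}}+\sigma\Xi,\qquad\|\Delta\|_F^2=o(Nk).$$
For $i\notin\hat S_j$, the quantity tested in (6), including round-off, is thus
$$(1+o(1))\|(R+\Delta)^T\phi_i/N\|^2+o(1).$$

W.h.p. every $k$ columns of $\Phi$ form a matrix of norm $O(\sqrt N)$. So $\Delta^T\phi_i/N=o(1)$ for all but $o(k)$ indices. The singular value bound gives $R^T\phi_i/N=X_i+o(1)$ for all but $o(k)$ indices in $S_{u_j}$.

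Finally, fix $u'\in(\psi(u_j)/\rho,u_{j+1})$. For $i\notin S$, the column $\phi_i$ is independent of $R$, and $R^TR=Nk(\psi(u_j)I+o(1))$. A chi-squared tail bound gives
$$\Pr\big(\|R^T\phi_i/N\|^2>u'\mid R\big)\le(M/N)^{-1-c}$$
for some $c>0$. Hence only $o(k)$ indices outside $S$ are selected, which completes the induction. ∎

### B. Linear Depth Removes the Threshold

**Theorem 3.** *In the model of Section II with $\nu=0$ and any $\rho>0$, some SBL network with $J=2N$ and $b=O(\log N)$ has miss fraction tending to zero in probability.*

*Proof.* Let $\mathsf G=\Phi^T\Phi$ and $\mathsf F=\Phi^TYY^T\Phi/L$. The query $\gamma=0$ gives their diagonals. For $n\le N$, the query $\gamma=e_n$ gives
$$\sigma^2T_2[i]=\mathsf G_{ii}-c\,\mathsf G_{ni},\qquad\sigma^4T_1[i]=\mathsf F_{ii}-2c\,\mathsf F_{ni}+c^2\mathsf F_{nn},$$
where $c=\mathsf G_{ni}/(\sigma^2+\mathsf G_{nn})$. This determines $\mathsf G_{ni}^2$ and $\mathsf G_{ni}\mathsf F_{ni}$. For $2\le n\le N$, the only unknown term in $T_2(e_1+e_n)[i]$ is a known nonzero multiple of $\mathsf G_{1n}\mathsf G_{1i}\mathsf G_{ni}$.

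Changing the signs of columns does not affect (2), so assume $\mathsf G_{1i}>0$. We then know the first $N$ rows of $\mathsf G$ and $\mathsf F$. Since $\phi_1,\dots,\phi_N$ form a basis, we know both matrices. This gives the energy $L\operatorname{tr}(\mathsf G_{FF}^{-1}\mathsf F_{FF})$ of $Y$ in the span of each $k$-set $F$ of columns.

W.h.p. all $|\mathsf G_{ij}|^{-1}$ and $\|\Phi_{[N]}^{-1}\|$ are $N^{O(1)}$. So is every $\|\mathsf G_{FF}^{-1}\|$, because a column lies within distance one of the span of $k-1$ given others with probability $N^{-\Omega(N)}$. Thus $b=O(\log N)$ gives all the energies to within one.

Output the set with the largest computed energy. Its squared residual is at most $\sigma^2\|\Xi\|_F^2+2=o(Nk)$. A set missing $\delta k$ rows misses energy at least $c_\delta k$ in some snapshot. Given $X$, its squared residual is therefore at least $c_\delta k$ times a $\chi^2_{N-k}$ variable. Such a variable is $o(N)$ with probability $e^{-\omega(N)}$, and there are only $e^{O(N)}$ sets. ∎

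The last step is an exhaustive search. Theorem 3 serves to show that the exponent one in Theorem 1 cannot be raised.

## V. Results

Both corollaries concern the model of Section II. Let $m(\rho)=\Pr(\|a\|^2\le u_*(\rho))$. This function is monotone, so it has at most countably many discontinuities.

**Corollary 1.** *Suppose $m$ is continuous at $\rho$, and let $\delta>0$. Every network with $Jb=N^{o(1)}$ has miss fraction at least $m(\rho)-\delta$ w.h.p. Rule (6) attains at most $m(\rho)+\delta$ w.h.p. at constant depth.*

*Proof.* For $\rho'>\rho$ with $u_*(\rho')>0$, apply Theorem 1 with $u=u_*(\rho')$ and $\beta=0$. The miss fraction is at least $m(\rho')-o(1)$, which is trivially true also when $u_*(\rho')=0$. Let $\rho'\downarrow\rho$. For the upper bound, let $u\downarrow u_*(\rho)$ in Theorem 2. ∎

For $\nu=0$, the function $\psi(u)/u$ is upper semicontinuous and tends to zero at $0$ and $\infty$. It therefore attains its maximum $\rho_*$ at some $u^\circ>0$.

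**Corollary 2.** *Let $\nu=0$.*

1. *If $\rho>\rho_*$, constant depth achieves any positive target for the miss fraction w.h.p.*
2. *If $\rho<\rho_*$ and $Jb\le N^\beta$ with $\beta<\min\{1,(\kappa-1)(1-\rho/\rho_*)\}$, the miss fraction is w.h.p. at least $\Pr(\|a\|^2\le u^\circ)-o(1)$. This probability is positive.*
3. *If $\rho\le\rho_*(\kappa-2)/(\kappa-1)$, the least depth giving a vanishing miss fraction at subpolynomial precision is $N^{1+o(1)}$.*

*Proof.* Apply Theorem 2, then Theorem 1 with $u=u^\circ$, then Theorem 3. ∎

*Amplitudes $\pm1$:* If $\rho>(1+\nu)/L$, one layer finds almost all of the support. If $\rho<(1+\nu)/L$, every network with $Jb=N^{o(1)}$ misses almost all of it. For $L=1$ this is the AMP threshold of [5].

*Gaussian amplitudes:* For $L=1$ and $\nu=0$, $\psi$ is the $\chi^2_3$ distribution function. This gives $\rho_*\approx0.214$ and $u^\circ\approx1.87$. Below the threshold, the networks in part 2 miss more than 82% of the support.

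## VI. Conclusion and Future Work

For Gaussian matrices in regime (3), the three-input form proposed in [1] loses nothing asymptotically at all but countably many $\rho$. Memory, coupling between coordinates and unlimited computation do not reduce the miss fraction until the product of depth and precision is polynomial in $N$.

The optimal depth exponent remains open for $\rho_*(\kappa-2)/(\kappa-1)<\rho<\rho_*$. We have not treated complex or structured matrices, growing $L$, or arbitrary discontinuous layers in exact arithmetic.

## Appendix: Proof of Theorem 1

Put $\eta=1/\log N$. Then $k=\Theta(\eta N)$ and $N^{o(k)}=e^{o(N)}$. Standard Gaussian measure is denoted by $\mu$.

### A. Splitting the Problem into Blocks

Call a nonzero row $a$ *weak* if $\|a\|^2\le u$. Define
$$\lambda(a)=\frac{(\kappa-1)\rho\|a\|^2}{\psi(u)},\qquad\bar\lambda=\frac{(\kappa-1)\rho u}{\psi(u)}.$$
Fix $\varepsilon>0$ such that
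$$\beta+6\varepsilon\le\min\{1,\kappa-1-\bar\lambda\}.\tag{7}$$
We show that $\Pr(|\hat S\cap S_u|\ge2\delta k)\to0$ for every sufficiently small $\delta>0$.

Condition on the values of the nonzero rows, but not their positions, and assume (5). Let $C$ be the matrix in (5). Uniformly over weak rows,
$$\tfrac N2\,a^TC^{-1}a=(\lambda(a)+o(1))\log N.\tag{8}$$
Divide the weak rows into a constant number $G$ of groups. Each group $g$ has at most $\delta k$ rows, all with $\lambda(a)\in[\lambda_g,\lambda_g+\varepsilon]$ for a constant $\lambda_g\in[0,\bar\lambda]$.

Generate the positions as follows. Choose uniformly random disjoint *blocks* $I_g\subset[M]$ of sizes
$$M_g=\big\lfloor\min\{M/(2G),\,N^{2+\lambda_g}\}\big\rfloor.\tag{9}$$
Place group $g$ uniformly in $I_g$, and the other nonzero rows uniformly outside the blocks. By symmetry, the overall placement is uniform.

Condition on the blocks and on all columns and rows outside them, and subtract the known contribution of those rows from $Y$. From now on $\Phi,X,Y,S$ refer to the remaining problem. A subscript $g$ denotes the part in block $g$.

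### B. Simulating the Network

To simulate a layer, each block broadcasts its term $\Phi_g\operatorname{diag}(\gamma_{I_g})\Phi_g^T$ of $\Sigma$. Each column then broadcasts its two statistics (2). These messages are computed from entrywise roundings $\bar\Phi,\bar Y$ and are truncated to $O(b+\log N)$ bits per number.

W.h.p. the data are polynomially bounded, and $\|\Sigma^{-1}\|\le\sigma^{-2}$. Hence the statistics can be made accurate to $2^{-b}/(NJM)$. After the round-off noise is added, the simulated and true runs can be coupled to agree w.h.p. Fix that noise and the network's randomness. It now suffices to treat a deterministic message protocol.

Call column $i\in I_g$ *loud* if
$$\|C^{-1/2}\bar Y^T\bar\phi_i\|^2\ge2N(\lambda_g-\varepsilon)\log N.$$
Let $\mathcal X_g$ consist of all vectors obtained from a column of a possible value of $X_g$ by zeroing any set of entries. Then $|\mathcal X_g|\le L(M+1)^k=e^{O(N)}$.

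For a large constant $c_0$, the following hold w.h.p.

**(P1)** For every block, every $N\times L$ matrix $E$ with $\|E\|\le1$, and every $j\ge N$, the $j$-th largest value of $\|E^T\phi_i\|$ in the block is at most $\sqrt{2\log(eM_g/j)}+3\sqrt L$.

**(P2)** $\|\Phi_gP_U\|_F^2\le c_0N\dim U$ for every subspace $U$ spanned by members of $\mathcal X_g$.

**(P3)** The singular values of $[\Phi_S\ \ \Xi]$ are $(1+O(\sqrt\eta))\sqrt N$.

**(P4)** At most $N^{2+2\varepsilon}$ columns are loud, and at most $\sqrt\eta\,k$ columns in $S$ are not loud.

For (P1), fix a set $F$ of $j$ columns. The function $\max_E\|E^T\Phi_F\|_F$ is 1-Lipschitz with mean at most $2\sqrt{Lj}$. Use the deviation $\sqrt{2j\log(eM_g/j)}+\sqrt j$ and sum over $F$ and $j$.

For (P2), sum the $\chi^2_{Nd}$ tail over the $e^{O(Nd)}$ subspaces of dimension $d$. Property (P3) is the singular value bound.

For (P4), a column of $I_g\setminus S$ is independent of $Y$. Given (P3), it is loud with probability at most $N^{-\lambda_g+\varepsilon+o(1)}$, so (9) and Markov's inequality give the first claim. Property (P3) also gives $\|\Phi_S^TY/N-X_S\|_F^2=O(\eta k)$. By (8), only $O(\eta k)$ columns in $S$ fail to be loud.

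Call a matrix whose columns are indexed by a subset of $I_g$ *regular* if it satisfies (P1) and (P2), using only vectors supported on that subset. Submatrices of a regular block are regular. By (P3), $Y$ lies in an ellipsoid
$$\mathcal Y=\{\|YC^{-1/2}\|_F^2\le(1+o(1))NL\},\qquad\operatorname{vol}\mathcal Y\le e^{o(N)}\det(2\pi eC)^{N/2}.\tag{10}$$
If $\varphi$ is the density of $\sigma\Xi$, then every event $\mathcal E$ satisfies
$$\Pr(\mathcal E)=\sum_X\Pr(X)\int\mathbb E_{\Phi\sim\mu}\big[\mathbf 1_{\mathcal E}\,\varphi(Y-\Phi X)\big]\,dY.\tag{11}$$

Fix $\bar Y$ and a set $Q$ of at most $\sqrt\eta\,k$ indices. There are $e^{o(N)}$ choices of $Q$. Call a column *live* if it is loud or lies in $Q$, and *dead* otherwise. Under (P4), some $Q$ makes all of $S$ live.

We record the protocol on a *board*, initially empty. In the first $G$ steps, each block in turn writes its set $A_g$ of live indices and the rounded values of its dead columns. Until it does so, put $A_g=I_g$. Each later step writes one bit sent by a block or a live column. The messages of dead columns can be computed from the board and are not written.

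The matrices producing a given board form a product set. Its factors are a box for the dead columns and one set $R_g\subset\mathbb R^{N\times A_g}$ per block. Each step changes the factors of only one block.

Put $B=N^{2+\beta+3\varepsilon}$. We consider only boards compatible with (P4). These contain $o(B)$ message bits, so there are $e^{o(B)}$ choices of live sets and bit strings.

### C. Decomposition into Nearly Gaussian Cells

In this subsection and the next, $\Phi$ is the $N\times A_g$ part of one block, and $\mathcal X$ consists of the members of $\mathcal X_g$ supported on $A_g$.

For subspaces $U\subset\mathbb R^{A_g}$ and $V\subset\mathbb R^N$, define
$$\mathcal K=\Phi-P_V^\perp\Phi P_U^\perp,\qquad\tilde\Phi=\mathcal K+P_V^\perp\Psi P_U^\perp,\qquad W=\begin{bmatrix}P_U\\N^{-1/2}P_V^\perp\Phi P_U\end{bmatrix},$$
where $\Psi$ is an independent standard Gaussian matrix. Knowing $\mathcal K$ is equivalent to knowing $\Phi P_U$ and $P_V\Phi$. Under $\mu$, the matrices $\Phi$ and $\tilde\Phi$ are conditionally i.i.d. given $\mathcal K$. Put $r=2LB/(\eta N)$ and $\tau=c_0r/\eta^2$.

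**Lemma 1.** *Every measurable set $R$ of regular matrices is the disjoint union of a remainder of measure at most $e^{-B}$ and countably many cells. Each cell $R'$ has subspaces $U,V$ with the following properties.*

*(i) $\dim U\le r$, $\dim V\le\eta^2N$, and $\|P_V^\perp\Phi P_U\|^2\le\tau$ on $R'$.*

*(ii) For every matrix $Z$ with at most $2L$ columns, all in $\mathcal X$, and every measurable $F\ge0$,*
$$\mathbb E_\mu[\mathbf 1_{R'}F(\mathcal K,\Phi Z)]\le e^{\eta N}\,\mathbb E_\mu[\mathbf 1_{R'}F(\mathcal K,\tilde\Phi Z)].$$

*(iii) $\|Ww\|=O(\|w\|)$ on $R'$, uniformly over $w\in\mathcal X$.*

*Proof.* It suffices to find one cell of positive measure in any $R$ with $\mu(R)>e^{-B}$. A maximal disjoint family of such cells then gives the decomposition.

Write $p_{U,V}=\mu(R\mid\mathcal K)$. We maintain subspaces $U,V$, a level $\theta$, and a $\mathcal K$-measurable event $\Omega$ of positive measure on which $p_{U,V}\ge\theta$. Start with zero subspaces, the whole space, and $\theta=\mu(R)$. Apply either of the following moves while possible.

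*Move 1.* Suppose adding at most $2L$ members of $\mathcal X$ to $U$ gives $U'$ for which $\Omega\cap\{p_{U',V}>e^{\eta N}\theta\}$ has positive measure. Pass to $U'$, this event, and the level $e^{\eta N}\theta$.

*Move 2.* Suppose $\|P_V^\perp\Phi P_U\|^2>\tau$ on a part of $\Omega$ of positive measure. By separability, there is a unit $v\perp V$ for which $\Omega_1=\Omega\cap\{\|v^T\Phi P_U\|^2>\tau\}$ has positive measure. Put $V'=V+\mathbb Rv$. The mean of $p_{U,V'}$ over $\Omega_1$ is at least $\theta$, so $\Omega_1\cap\{p_{U,V'}\ge\theta\}$ has positive measure. Pass to $V'$ and this event.

Since $\theta\le1$, Move 1 occurs at most $B/(\eta N)$ times, and $\dim U\le r$. The set $R\cap\Omega$ is always nonempty, so (P2) gives $\tau\dim V\le c_0Nr$. The process therefore stops, and $R'=R\cap\Omega$ satisfies (i) up to a null set.

Because Move 1 is unavailable, $\mu(R\mid\mathcal K,\Phi Z)\le e^{\eta N}p_{U,V}$ almost everywhere on $\Omega$. Multiplying by $\mathbf 1_\Omega F$ and integrating gives (ii).

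For (iii), let $\Omega_w=\{\|P_V^\perp\Phi P_Uw\|>(\sqrt{c_0}+2)\sqrt N\|w\|\}$. Apply (ii) to the indicator of
$$\Omega_w\cap\{\|\Phi w\|\le\sqrt{c_0N}\|w\|\}.$$
By (P2), the left side is $\mu(R'\cap\Omega_w)$. On the right, the event requires $\|\Psi P_U^\perp w\|>2\sqrt N\|w\|$. Thus
$$\mu(R'\cap\Omega_w)\le e^{\eta N-N/2}\mu(R'\cap\Omega_w),$$
so this measure is zero. Discard the finitely many null sets. ∎

### D. Short Lists of Suspect Columns

Fix a cell and a matrix $\Phi$ in it. Among the $N\times L$ matrices with columns in $V$ and norm at most one, fix an $\eta$-net $\mathcal N$ in operator norm. We may take $|\mathcal N|\le(3/\eta)^{L\dim V}=e^{o(\eta N)}$.

For $E\in\mathcal N$, rank the columns by decreasing $\|E^T\phi_i\|$, breaking ties by index. Put $\omega_E(i)=eM_g/\operatorname{rank}_E(i)$. Then
$$\sum_i\omega_E(i)=O(M_g\log N).\tag{12}$$

Let $Z$ be obtained by zeroing some rows of a possible $X_g$ supported on $A_g$. Let $\mathsf O$ consist of the left singular vectors of $Z$ whose squared singular values are at least $\sqrt\eta\,k$. There may be none. Then
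$$\mathsf O=Z\Theta_0,\quad\|\Theta_0\|\le\eta^{-1/4}k^{-1/2},\quad\|Z-\mathsf O\mathsf O^TZ\|_F=o(\sqrt k).\tag{13}$$

**Lemma 2.** *There is a family $\mathcal H$ of $e^{o(\eta N)}$ index sets, called lists, which is determined by $U,V,\mathcal K$ and has the following properties. Each list has at most $N^{1+\beta+3\varepsilon+o(1)}$ members. If the row support of $Z$ meets every list in at most $\eta k$ indices, then*

*(a) $\|W\mathsf O\|_F=o(1)$;*

*(b) $\exp\big(\tfrac12\|P_V\Phi\mathsf O\|_F^2\big)\le e^{o(N)}\sum_{E\in\mathcal N}\prod_{i\in\operatorname{supp}Z}\omega_E(i)$.*

*If $U$ and $V$ are zero, all lists are empty.*

*Proof.* We use three kinds of lists. The first is
$$H_0=\{i:\|We_i\|^2>\eta^3\}.$$
Next, consider all averages $z$ of $\lceil\eta^2k\rceil$ vectors from $\{0\}\cup\{\pm\sqrt u\,k\,We_i:i\notin H_0\}$, with repetition allowed. There are $e^{O(\eta^2N)}$ of them. For $z\ne0$, put
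$$H_z=\{i:|z^TWe_i|>\|z\|\sqrt{\eta/k}\}.$$
Finally, for $E\in\mathcal N$, put
$$H_E=\{i:\|E^T\phi_i\|>\sqrt{2\log\omega_E(i)}+3\sqrt L\}.$$
Lemma 1(i) gives $\|W\|_F^2\le r+\tau$ and $\|W\|^2\le1+\tau/N$. Hence $|H_0|\le(r+\tau)/\eta^3$ and $|H_z|\le k(1+\tau/N)/\eta$. Property (P1) gives $|H_E|\le N$. These are the required size bounds.

(a) Let $w$ be a column of $Z$, so that $\|w\|_1\le\sqrt u\,k$. By Lemma 1(iii), $W$ maps the restriction of $w$ to any list to a vector of norm $O(\sqrt{\eta k})$.

The image of the part of $w$ outside $H_0$ is a convex combination of the vectors being averaged. Sampling them independently with those weights gives mean squared error at most $uk^2\eta^3/(\eta^2k)$. Thus some average satisfies $\|z-Ww\|=O(\sqrt{\eta k})$.

If $z\ne0$, splitting $w$ over $H_z$ and its complement gives $|z^TWw|=O(\sqrt{\eta k})\|z\|$. Therefore $\|z\|$ and $\|Ww\|$ are both $O(\sqrt{\eta k})$. By (13), $\|W\mathsf O\|_F=O(\eta^{1/4})$.

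(b) The matrix $P_V\Phi\mathsf O$ has rank at most $L$. Hence some $E\in\mathcal N$ satisfies $\|E^T\Phi\mathsf O\|_F\ge(1-\eta)\|P_V\Phi\mathsf O\|_F$.

By (P2) and (13), the rows of $\mathsf O$ in $H_E$ contribute $O(\eta^{1/4}\sqrt N)$ to $\|E^T\Phi\mathsf O\|_F$. The other rows form a matrix of norm at most one, so they contribute at most
$$\Big(\sum_{i\in\operatorname{supp}Z\setminus H_E}\|E^T\phi_i\|^2\Big)^{1/2}\le\Big(2\sum_{i\in\operatorname{supp}Z}\log\omega_E(i)\Big)^{1/2}+3\sqrt{Lk}.$$
The last sum is $O(N)$ and $k=o(N)$. Squaring gives (b). ∎

### E. Measuring Progress

For every set $R_g$ that occurs, fix a decomposition of its regular part as in Lemma 1. Only countably many sets occur, so this causes no measurability problem. Before block $g$ has written anything, use one cell consisting of all regular matrices, with zero $U$ and $V$. This cell satisfies Lemma 1 because its measure exceeds $1/2$.

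We have $\sup\varphi\cdot\operatorname{vol}\mathcal Y=e^{O(N\log N)}$. For given live sets, the boxes of dead columns are disjoint. By (11), the probability that (P1)–(P4) hold and some block ever falls in a remainder, for some $Q$, is at most
$$e^{O(N\log N)}\,e^{o(B)}\,e^{-B}\to0.$$

Outside this event, each block has a family of lists at each step. After the protocol ends, append $G$ steps that add the list $\hat S\cap I_g$ to the family of block $g$, one block at a time.

At each step, construct $D_g\subset S_g$ from the empty set as follows. While some list contains more than $\eta k$ indices of $S_g\setminus D_g$, take the first such list in a fixed order and add those indices to $D_g$. The resulting $D_g$ is covered by at most $1/\eta$ lists. Lemma 2 applies to the restriction $Z_g$ of $X_g$ to $S_g\setminus D_g$.

Put $D=\bigcup_gD_g$. Initially $D$ is empty. One step changes only one $D_g$, so it changes $|D|$ by at most $\delta k$. At the end, $|D|\ge|\hat S\cap S|-G\eta k$. Hence $|\hat S\cap S|\ge2\delta k$ forces a step at which
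$$\delta k\le|D|\le2\delta k.\tag{14}$$
There are polynomially many steps and $e^{o(N)}$ sets $Q$. It remains to bound by $e^{-\Omega(N)}$, for a fixed step and a fixed $Q$, the probability that (14) and (P1)–(P4) hold with all of $S$ live.

### F. Bounding the Density of the Measurements

Fix $Y$, a board, one cell per block, a value of $X$ supported on $\bigcup_gA_g$, and a set $D\subset S$ satisfying (14). Let $\Omega$ be the event that each $\Phi_{A_g}$ lies in its cell and the construction above returns $D$. Put $C_D=C-X_D^TX_D$. For small $\delta$, its eigenvalues are of order $k$.

**Lemma 3.** *Uniformly over these choices,*
$$\mathbb E_\mu\big[\mathbf 1_\Omega\mathbf 1_{\rm(P3)}\,\varphi(Y-\Phi X)\big]\le\frac{e^{o(N)}}{\det(2\pi eC_D)^{N/2}}\ \mathbb E_\mu\Big[\mathbf 1_\Omega\prod_g\sum_{E\in\mathcal N_g}\prod_{i\in S_g\setminus D}\omega_E(i)\Big],$$
*where (P3) is evaluated at $\Xi=(Y-\Phi X)/\sigma$.*

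*Proof.* Assume $\Omega$ is nonempty. Lemma 2(a) gives $\|P_{U_g}\mathsf O_g\|=o(1)$. Define the deterministic matrices
$$\Lambda_g=(\mathsf O_g^TP_{U_g}^\perp\mathsf O_g)^{-1}\mathsf O_g^TP_{U_g}^\perp X_g,\qquad X_g'=\mathsf O_g\Lambda_g,\qquad X''_g=X_g-X_g',$$
and stack them into $X'$ and $X''$. By construction,
$$X_g'^TP_{U_g}^\perp X_g''=0.\tag{15}$$
Since $\mathsf O_g^TX_g=\mathsf O_g^TZ_g$, (13) gives $\|X_g'-Z_g\|_F=o(\sqrt k)$. Hence $C':=\sigma^2I+X'^TX'=C_D+o(k)$.

The matrix $X'$ is supported on $S$, and $Y-\Phi X''=\Phi X'+\sigma\Xi$. So (P3) implies
$$\|(Y-\Phi X'')C'^{-1/2}\|_F^2\ge(1-o(1))NL.\tag{16}$$
Replace the indicator of (P3) by that of (16). Apart from cell membership, the integrand now depends on block $g$ only through $\mathcal K_g$, $\Phi_gX_g$ and $\Phi_gZ_g$. Apply Lemma 1(ii) to each block in turn. At the cost of a factor $e^{G\eta N}$, this replaces $\Phi$ by $\tilde\Phi$ in $\varphi$ and in (16).

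Condition on $\Phi\in\Omega$ and on $\tilde\Phi X''$. By (15), $\tilde\Phi X'$ is independent of $\tilde\Phi X''$ given $\Phi$. It is Gaussian with mean $\sum_gm_g+\Delta$, where
$$m_g=P_{V_g}\Phi_g\mathsf O_g\Lambda_g,\qquad\Delta=\sum_gP_{V_g}^\perp\Phi_gP_{U_g}X_g'.$$
Lemma 2(a) gives $\|\Delta\|_F=o(\sqrt{Nk})$.

Put $Y'=Y-\tilde\Phi X''-\Delta$ and $q=Y'-\sum_gm_g$. The conditional mean of $\varphi(Y-\tilde\Phi X)$ is
$$\det(2\pi\mathcal A)^{-1/2}\exp\big(-\tfrac12\langle q,\mathcal A^{-1}q\rangle\big),\tag{17}$$
where the inner product is the Frobenius one and $\mathcal A$ is the covariance operator
$$\mathcal A\Theta=\sigma^2\Theta+\sum_gP_{V_g}^\perp\,\Theta\,X_g'^TP_{U_g}^\perp X_g'.$$

On matrices whose columns are orthogonal to every $V_g$, this operator is right multiplication by $C'+o(k)$. That invariant subspace has codimension at most $GL\eta^2N$, and all other eigenvalues are at least $\sigma^2\ge N^{-O(1)}$. Therefore
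$$\det\mathcal A\ge e^{-o(N)}(\det C_D)^N.\tag{18}$$

For the exponent, take $\Theta=Y'C'^{-1}$ and complete squares:
$$\langle q,\mathcal A^{-1}q\rangle\ge2\langle\Theta,q\rangle-\langle\Theta,\mathcal A\Theta\rangle,$$
$$\|P_{V_g}\Phi_g\mathsf O_g\|_F^2\ge2\langle\Theta,m_g\rangle-\|P_{V_g}\Theta\Lambda_g^T\|_F^2.$$
Since $\Lambda_g^T\Lambda_g=X_g'^TX_g'$, the subtracted terms total at most $\langle\Theta,\Theta C'\rangle$. Adding the inequalities and using (16) gives
$$\langle q,\mathcal A^{-1}q\rangle+\sum_g\|P_{V_g}\Phi_g\mathsf O_g\|_F^2\ge\|Y'C'^{-1/2}\|_F^2\ge(1-o(1))NL.\tag{19}$$
Substitute (18) and (19) into (17), and apply Lemma 2(b). ∎

### G. Summing over the Supports

Insert Lemma 3 into (11), and bound the integral over $Y$ by (10). For a fixed $Y$, $Q$ and step, different boards and cells describe disjoint sets of matrices. The probability to be bounded is therefore at most $e^{o(N)}$ times the supremum, over lists and rankings, of
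$$\sum_{X:\,(14)}\Pr(X)\Big(\frac{\det C}{\det C_D}\Big)^{N/2}\prod_g\sum_{E\in\mathcal N_g}\prod_{i\in S_g\setminus D}\omega_E(i).\tag{20}$$
Here $X$ ranges over placements in $\bigcup_gA_g$, and $D$ is the set constructed from $X$.

Let $s=\sum_{i\in D}X_i^TC^{-1}X_i=O(\delta)$. Then $\log(\det C/\det C_D)\le s/(1-s)$. By (8), for small enough $\delta$,
$$\Big(\frac{\det C}{\det C_D}\Big)^{N/2}\le\prod_gN^{(\lambda_g+2\varepsilon)|D_g|}.$$

Regard the weak rows as labelled, and fix three things:

- which labels belong to $D$;
- for each block, a union of at most $1/\eta$ lists covering $D_g$;
- for each block, a member of $\mathcal N_g$.

Each of these has $e^{o(N)}$ choices.

Each placement of the $k_g$ rows of group $g$ has probability at most $(2/M_g)^{k_g}$. We may therefore sum over the position of each row separately. By (12), a row outside $D$ contributes a factor $O(\log N)$, and all such rows together contribute $e^{o(N)}$.

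A row in $D_g$ has at most $N^{1+\beta+3\varepsilon+o(1)}$ possible positions. By (9) and (7), it contributes at most
$$\frac{N^{1+\beta+\lambda_g+5\varepsilon+o(1)}}{M_g}=N^{\beta+5\varepsilon-\min\{\kappa-1-\lambda_g,\,1\}+o(1)}\le N^{-\varepsilon+o(1)}.$$
There are at least $\delta k$ such rows. Hence (20) is at most $e^{o(N)}N^{-\varepsilon\delta k}=e^{-\Omega(N)}$, which proves Theorem 1. ∎
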